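# THE GAP BETWEEN THE MAXIMUM TOUR AND TWICE THE MAXIMUM MATCHING

Claude

*Autonomous unpublished manuscript*

A longest tour of an even number $n$ of points is at most twice as long as a maximum matching. For independent uniform points in the unit square, or in any centrally symmetric plane convex body, we show that the expected difference has order exactly $1/n$. In dimension $d\ge3$ it has order exactly $n^{(d-3)/(d-1)}$, for every density supported on a bounded open set and lying there between two positive constants.

maximum tour * maximum matching * patching * probabilistic analysis

## 1. Introduction

Let $X=\{x_1,\dots,x_n\}\subset\mathbb R^d$, where $d\ge2$ is fixed and $n\ge4$ is even. Write $|pq|$ for Euclidean distance and $L(F)$ for the total length of a set $F$ of edges. All matchings will be perfect. Let $M_0$ be a longest matching and $T_0$ a longest tour of $X$. The edges of a tour split into two matchings, so

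$$\Delta_n=2L(M_0)-L(T_0)\ge0. \tag{1.1}$$

Dyer, Frieze and McDiarmid [4] used this inequality in showing that, for random points in the unit square, $L(M_0)$ is about $0.3826n$ and $\Delta_n=o(n)$. They contrasted this with the minimization problems, where it was not known whether the tour is asymptotically twice the matching. Frieze and Pegden [6] have since shown that it is not.

Serdyukov [7] (see also [2]) turned a maximum matching into a tour by patching nearly parallel edges. His relative error is $O(n^{-2/(d+1)})$, which corresponds to $\Delta_n=O(n^{(d-1)/(d+1)})$ in a bounded region. Fekete, Meijer, Rohe and Tietze [5] used (1.1) to certify heuristic tours in experiments. We know of no earlier lower bound on $\Delta_n$ for random points.

Here we ask how much is lost in (1.1). Let the points be independent, with a density $f$ which lies between two positive constants on a bounded open set $K$ and vanishes elsewhere. If $d=2$, assume also that $K$ is convex and centrally symmetric and that $f$ is uniform. We show that, for large even $n$,

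$$c\,n^{(d-3)/(d-1)}\le \mathrm E\,\Delta_n\le C\,n^{(d-3)/(d-1)}. \tag{1.2}$$

Thus in the square the two quantities, each of order $n$, differ on average by only $\Theta(1/n)$. In three dimensions the expected gap is bounded but does not tend to zero, and in four or more it grows.

The upper bound for $d\ge3$ is a simple consequence of Serdyukov's construction, given in Section 2. The new results are the upper bound in the plane (Section 3) and the lower bound in every dimension (Sections 4 and 5). The lower bound does not need the additional planar assumptions.

Throughout, we scale $K$ to have diameter at most 1 and put $m=d-1$. The letters $c,C$ denote positive constants, independent of $n$, which may change from line to line. Almost surely the points are in general position and $M_0$ is unique.

## 2. A patching heuristic

Given a unit vector $z$, define the *height* $h(p)=\langle p,z\rangle$ and the *defect*

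$$D(p,q)=|pq|-h(p)+h(q)\ge0 .$$

Suppose $p-q$ has unit direction $\omega$, and its component orthogonal to $z$ has length $\rho$. Then

$$D(p,q)=\tfrac12|pq|\,|\omega-z|^2,\qquad \frac{\rho^2}{2|pq|}\le D(p,q)\le\frac{\rho^2}{2(h(p)-h(q))}, \tag{2.1}$$

where the last inequality requires $h(p)>h(q)$. The following is a version of the method of [7].

**Patching Heuristic**

*Step A:* Find $M_0$ and orient its edges.

*Step B:* List them as $a_ib_i$, $1\le i\le n/2$, so that the unit directions $\omega_i$ of $a_i-b_i$ change slowly, as specified below.

*Step C:* Let $T_H$ consist of $a_1b_1$, $a_{n/2}b_{n/2}$ and the edges $a_ib_{i+1}$, $a_{i+1}b_i$ for $i<n/2$.

Then $T_H$ is a tour, and $2L(M_0)-L(T_H)$ is the sum over $i<n/2$ of

$$|a_ib_i|+|a_{i+1}b_{i+1}|-|a_ib_{i+1}|-|a_{i+1}b_i|.$$

With $z=\omega_i$, this term is at most $D(a_{i+1},b_{i+1})$. Hence

$$\Delta_n\le2L(M_0)-L(T_H)\le\tfrac12\sum_{i<n/2}|\omega_{i+1}-\omega_i|^2. \tag{2.2}$$

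In the plane we take directions with angles in $[0,\pi)$ and sort them. For $d\ge3$ we order the directions along a space-filling curve, a device used for bipartite tours in [1]. The unit sphere is the image of $[0,1]$ under a Hölder map of exponent $1/m$. If $t_1\le t_2\le\cdots$ are preimages of the directions, the sum in (2.2) is at most $C\sum(t_{i+1}-t_i)^{2/m}$. By concavity this is at most $Cn^{1-2/m}$, which gives

**Theorem 2.1.** *If $d\ge3$ and $X$ has diameter at most 1, then $\Delta_n\le Cn^{(d-3)/(d-1)}$.*

In the plane no bound tending to zero holds for all sets, as four equal clusters at the corners of a square show.

## 3. Analysis of the heuristic in the plane

In this section $d=2$, the set $K$ is convex and symmetric about $0$, and $f$ is uniform. Fix $r>0$ such that $K$ contains the disc of radius $r$ about $0$. We must show that the directions of $M_0$ leave few large gaps.

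We now index directions by points. Let $x_i^*$ be the partner of $x_i$ in $M_0$, let $\omega_i$ be the unit direction of $x_i-x_i^*$, and let $\ell_i$ be the oriented line through these points. It leaves $K$ at $p_i=x_i+t_i\omega_i$, where $t_i>0$.

**Lemma 3.1.** *The points $p_i$ have the same cyclic order on $\partial K$ as the directions $\omega_i$. For $i\ne j$,*

$$\langle x_i-x_j,\omega_i-\omega_j\rangle\ge0,\qquad t_i+t_j\le\frac{2|p_ip_j|}{|\omega_i-\omega_j|}. \tag{3.1}$$

**Proof.** Two edges of $M_0$ cannot be opposite sides of a convex quadrilateral, since its diagonals have greater total length. So their lines meet on one of the two edges, and hence in $K$. The rays beyond the $p_i$ are therefore disjoint, which proves the first assertion.

The first inequality is clear for partners. Otherwise, optimality gives

$$|x_ix_i^*|+|x_jx_j^*|\ge|x_ix_j^*|+|x_jx_i^*|\ge\langle x_i-x_j^*,\omega_j\rangle+\langle x_j-x_i^*,\omega_i\rangle,$$

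which rearranges to that inequality. Substituting $x_i=p_i-t_i\omega_i$ and $x_j=p_j-t_j\omega_j$ yields

$$\langle p_i-p_j,\omega_i-\omega_j\rangle\ge\tfrac12(t_i+t_j)|\omega_i-\omega_j|^2,$$

and the second follows. ∎

Let $A_n$ be the event that $|x_k|-\langle x_k,\omega_k\rangle\le r^2/32$ for every $k$.

**Lemma 3.2.** *For large $n$, $\Pr(A_n)\ge1-e^{-cn}$.*

**Proof.** Fix $\varepsilon,\varepsilon'>0$. As in [4], divide $K$ symmetrically into a fixed number of small cells and match points in opposite cells as far as possible. Since $L(M_0)=\sum\langle x_i,\omega_i\rangle$, the Chernoff bounds give

$$\sum_i\bigl(|x_i|-\langle x_i,\omega_i\rangle\bigr)\le\varepsilon'n$$

with exponentially small failure probability. They also show that, simultaneously for all unit vectors $z$, at least $c(\varepsilon)n$ sample points satisfy $\varepsilon/2\le|x_i|\le\varepsilon$ and $|x_i/|x_i|-z|\le\varepsilon$.

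Each such point with $|\omega_i-z|>2\varepsilon$ contributes at least $\varepsilon^3/4$ to the sum. For small enough $\varepsilon'$, one of them therefore has $|\omega_i-z|\le2\varepsilon$. Take $z=x_k/|x_k|$. Then (3.1) gives $\langle x_k,\omega_k\rangle\ge|x_k|-4\varepsilon$, and it suffices to take $\varepsilon=r^2/128$. ∎

Assume that $A_n$ occurs. Then every $\ell_k$ passes within $r/4$ of $0$, and its chord in $K$ has length at least $r$. Moreover there is a constant $C_1\ge1$ such that

$$|qp_k|\le C_1\operatorname{dist}(q,\ell_k)\quad\text{if }q\in\partial K\text{ and }\langle q,\omega_k\rangle\ge0. \tag{3.2}$$

To see this, take the disc of radius $r/2$ about the point of $\ell_k$ nearest $0$. The open cone joining this disc to $p_k$ lies inside $K$, and the opposite cone at $p_k$ lies outside its closure. The point $q$ belongs to neither.

Relabel the points so that the angles $\phi_i$ of the $\omega_i$ increase, and extend periodically, so that $\phi_{i+n/2}=\phi_i+\pi$. A *gap* is an interval $[\phi_g,\phi_{g+1}]$, taken modulo $\pi$.

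Let $\delta>0$ be a small constant and put $\lambda=\delta^{3/2}$. Until $\delta$ is fixed, other constants will not depend on it. Call $[i,j]$, where $i<j$, *sparse* if

$$j-i\le\lambda n(\phi_j-\phi_i).$$

For $\lambda<1/(4\pi)$, a sparse interval has $j-i<n/2$.

Consider a gap of length at least $1/(\lambda n)$, so that $[g,g+1]$ is sparse. Choose a sparse interval $[i,j]\supseteq[g,g+1]$ with $\alpha=\phi_j-\phi_i$ as large as possible. Since chords have length at least $r$, one of the two boundary arcs between the corresponding ends of chords $i$ and $j$ has length at least $c\alpha$. After adding $n/2$ to the indices if necessary, the arc from $p_i$ to $p_j$ has length at least $2c_1\alpha$, where we take $c_1\le r/(16\pi)$.

Let $q$ be the point at distance $c_1\alpha$ along this arc from $p_i$. Boundary distance and Euclidean distance are comparable on $\partial K$. Thus, for some $c_2\le c_1$,

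$$|qp_k|\ge c_2\alpha\quad\text{whenever }k\notin[i,j]\pmod n. \tag{3.3}$$

Put $C_2=6C_1/c_2$, and say that the gap is *pinched* if some $k$ satisfies

$$\alpha+|p_ip_k|\le C_2\delta|\omega_i-\omega_k|. \tag{3.4}$$

We attach to the gap its *index* $i$, a *scale* $\sigma$ and a *region* $R$.

* If it is not pinched, let $\sigma=\alpha$. Let $R$ consist of the points of $K$ within $c_2\sigma/(2C_1)$ of the segment $[q-\delta\omega_i,q]$.
* If it is pinched, choose $k$ in (3.4) with $|\phi_k-\phi_i|\le\pi$ and let $\sigma=|\phi_k-\phi_i|$. Let $R$ consist of the points within $C_3\delta\sigma$ of $[p_i-C_3\delta\omega_i,p_i]$, for a suitable constant $C_3$.

For small $\delta$ we have $\sigma\ge4\alpha$ in the second case. In both cases the gap lies within $\sigma$ of $\phi_i$ and has length at most $\sigma$.

**Lemma 3.3.** *Let $\delta$ be small. For an unpinched gap, $R$ has area at least $c\delta\sigma$ and contains at most $2\lambda n\sigma$ sample points. For a pinched gap, $R$ has area at most $C\delta^2\sigma$ and contains at least $\lambda n\sigma/2$ points $x_l$ with $|\phi_l-\phi_i|\le\sigma$.*

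**Proof.** Suppose the gap is not pinched. The line through $q$ with direction $\omega_i$ passes within $r/2$ of $0$, so the inner cone used for (3.2) gives the area bound.

If $\delta\le r/32$, then $R$ lies within $r/16$ of $q$ and within $r/8$ of $p_i$. For $x_k\in R$, the event $A_n$ therefore gives $\langle q,\omega_k\rangle>0$. By (3.2),

$$|qp_k|\le c_2\alpha/2+C_1\delta|\omega_i-\omega_k|.$$

If $k\notin[i,j]\pmod n$, this and (3.3) imply (3.4), a contradiction. Thus $R$ contains at most $j-i+1\le2\lambda n\sigma$ points.

Suppose the gap is pinched. The area bound is immediate. Consider the indices $l$ between $i$ and $k$ with $|\phi_l-\phi_i|\le\sigma/2$. By Lemma 3.1, $p_l$ lies on an arc joining $p_i$ to $p_k$ on one side of chord $i$. The complementary arc has length at least $r$, so this arc has length at most $C|p_ip_k|\le C\delta\sigma$. Applying (3.1) to $l$ and $k$ gives $t_l\le C\delta$. Hence $x_l=p_l-t_l\omega_l$ lies in $R$ if $C_3$ is large enough.

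To count these indices, let $k'$ be the first index, going from $i$ towards $k$, with $|\phi_{k'}-\phi_i|>\sigma/2$. If $k>i$, maximality of $\alpha$ shows that $[i,k']$ is not sparse. If $k<i$, then $[k',j]$ is not sparse, whereas $[i,j]$ is. Either way $|k'-i|>\lambda n\sigma/2$. ∎

So every large gap produces a region with far too few or far too many points. We count many such regions at once, much as one counts greedy lattice animals [3].

For an integer $H\ge1/\lambda$, let $\Gamma(H)$ be the total length of the gaps of length at least $H/n$. For each such gap take the ball of radius $\sigma/\delta^2$ about $\phi_i$ in $\mathbb R/\pi\mathbb Z$. Greedily select disjoint balls, largest first, so that their threefold enlargements cover all the balls. Then retain only the pinched or only the unpinched gaps, whichever have the greater total scale. For the retained gaps,

$$\Gamma(H)\le12\delta^{-2}\sum\sigma,\qquad \sum\sigma\le\pi. \tag{3.5}$$

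If the retained gaps are pinched, the sets of points counted in Lemma 3.3 are disjoint, since their angles lie in disjoint balls.

If they are unpinched, their regions are disjoint. Indeed, suppose two regions with indices $i,i'$ and scales $\sigma,\sigma'$ meet. Then $|p_ip_{i'}|\le r/4$, so $\langle p_{i'},\omega_i\rangle>0$. Disjointness of the balls gives $\sigma+\sigma'\le2\delta^2|\omega_i-\omega_{i'}|$, and hence

$$\operatorname{dist}(p_{i'},\ell_i)\le2(\sigma+\sigma')+\delta|\omega_i-\omega_{i'}|\le2\delta|\omega_i-\omega_{i'}|.$$

By (3.2), inequality (3.4) holds with $k=i'$, a contradiction.

A region of either kind is specified by three numbers: the position of $p_i$ along $\partial K$, the angle $\phi_i$ and the scale $\sigma$. Round them down to multiples of $1/n$. For $H\ge H_0(\delta)$, the rounded numbers specify a subset of $R$ in the unpinched case and a superset in the pinched case, with area bounds as in Lemma 3.3. It suffices to halve or double the width, respectively.

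Fix the rounded data for $s$ regions, and let the integer $W$ be $n$ times their total scale. We have either a fixed set of area at least $c\delta W/n$ containing at most $3\lambda W$ points, or a fixed set of area at most $C\delta^2W/n$ containing at least $\lambda W/2$ points. Now fix $\delta$ small enough. Since $\delta^2\ll\lambda\ll\delta$, the Chernoff bounds give probability at most $e^{-c_3W}$ for either event.

By Lemma 3.1 the boundary positions and the angles occur in the same cyclic order. The data therefore consist of two multisets of size $s$ from sets of size $O(n)$, a cyclic shift, and a composition of $W\le\pi n$ into $s$ parts. There are at most $(Cn/s)^{3s}$ choices, and $s\le W/H$. For given $H$ and $W$ the total probability is thus at most

$$Cn\,(CnH/W)^{3W/H}e^{-c_3W}.$$

This is at most $Cne^{-c_3W/2}$ when $W\ge CnHe^{-c_3H/6}$. Sum over $H\le\pi n$ and over those $W$ which also exceed a large multiple of $\log n$. By (3.5), with probability $1-o(n^{-2})$,

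$$\Gamma(H)\le C\bigl(He^{-c_3H/6}+n^{-1}\log n\bigr)\quad\text{for all }H\ge H_0. \tag{3.6}$$

A nonzero $\Gamma(H)$ is at least $H/n$, so (3.6) excludes gaps longer than $Cn^{-1}\log n$. The squared gap lengths then sum to at most

$$\frac{\pi H_0}{n}+\sum_{H_0\le H\le C\log n}\frac{H+1}{n}\,\Gamma(H)=O(1/n).$$

They always sum to at most $\pi^2$. By (2.2) we obtain

**Theorem 3.4.** *For independent uniform points in a centrally symmetric plane convex body, $\Delta_n\le2L(M_0)-L(T_H)\le C/n$ with probability $1-o(n^{-2})$. Also $\mathrm E\,\Delta_n=O(1/n)$.*

## 4. Bundles of nearly parallel edges

We return to general $d$ and $K$. For the lower bound we will plant small configurations which a tour cannot cover efficiently, as is done for minimization problems in [6]. Here the edges are long, and adding a few points may change the maximum matching far away. This section provides the deterministic control which is needed.

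Fix $0<\tau<1$, and let $\kappa$ be sufficiently small in terms of $\tau$. Heights and defects refer to the direction of an oriented line $\ell$.

**Lemma 4.1.** *There is $A=A(\tau)\ge1$ with the following property. Let $x,a,k\in K$, where $x,a$ lie within $\kappa$ of $\ell$ and $h(x)\ge h(a)+\tau$. Then the gain $D(a,k)-D(x,k)$ is at least $-2\kappa^2/\tau$. If it is at most $20\kappa^2/\tau$, then $k$ lies within $A\kappa$ of $\ell$ and $h(k)\le h(a)+\tau/2$.*

**Proof.** Let $a'=x+t(k-x)$ be the point of the segment $[x,k]$ nearest $a$, and put $s=|aa'|$. Then $|ax|^2\ge|a'x|^2+s^2$, and similarly for $k$. All distances are at most 1, so $|ax|+|ak|-|xk|\ge s^2$. By (2.1), the gain is

$$|ax|+|ak|-|xk|-D(x,a)\ge s^2-2\kappa^2/\tau.$$

If it is at most $20\kappa^2/\tau$, then $s\le\kappa\sqrt{22/\tau}\le\tau/2$. Thus $h(x)-h(a')\ge\tau/2$, which gives $t\ge\tau/2$ and $h(k)\le h(a')\le h(a)+\tau/2$. Finally, $k=x+(a'-x)/t$ is within $\kappa+2(2\kappa+s)/\tau$ of $\ell$. ∎

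We enlarge $A$ so that the following also holds for small $\rho$.

(∗) If two lines both pass within $\rho$ of two points of $K$ which are at least $\tau$ apart, then each point of $K$ within $\rho$ of one line is within $A\rho$ of the other.

Now let $M,M'$ be matchings of the same set. Let $P_1,Q_1,P_2,Q_2,\dots$ be disjoint subsets such that $M$ matches $P_i$ with $Q_i$. Call an edge *internal* if it joins $P_i$ to $Q_i$ for some $i$. Let $F_0$ consist of the non-internal edges in the symmetric difference of $M$ and $M'$. Call $F\subseteq F_0$ *balanced* if

* each point outside all the $P_i,Q_i$ meets zero or two edges of $F$, and
* for each $i$, the set $F$ meets equally many points of $P_i$ and $Q_i$.

A *circuit* is a balanced set meeting at most two points of each $P_i$. The next lemma is a form of the familiar fact that a minimal closed alternating walk uses no edge more than twice.

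**Lemma 4.2.** *The set $F_0$ can be partitioned into circuits.*

**Proof.** The set $F_0$ is balanced. Partition it into as many nonempty balanced sets as possible, and let $F$ be a part. For each $i$, pair the points of $P_i$ met by $F$ with those of $Q_i$ by auxiliary edges. We obtain disjoint cycles, each giving a balanced set, so there is just one cycle.

If three auxiliary edges join $P_i$ to $Q_i$, two of them, $pq$ and $p'q'$, are traversed in the same direction. Replacing them by $pq'$ and $p'q$ splits the cycle, a contradiction. ∎

A *bundle of width $\kappa$* about $\ell$ consists of three edges of $M$ matching a set $P$ to a set $Q$, such that all six points lie within $\kappa$ of $\ell$ and

$$D(p,q)\le\kappa^2\quad\text{for all }p\in P,\ q\in Q.$$

A point of $P$ is *shielded* if it is higher by at least $\tau$ than both other points of $P$. Reversing $\ell$ gives the corresponding definition for $Q$.

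**Lemma 4.3.** *Let $M$ be a maximum matching of $X\subset K$, and let all bundles below have width $\kappa$.*

(a) *Suppose $M$ has $s$ disjoint bundles, each with a chosen shielded point. Let $M'$ join each chosen point to an unchosen point more than $A\kappa$ from the line of its bundle. Then $L(M')\le L(M)-s\kappa^2$.*

(b) *Let $x$ be shielded in a bundle about $\ell$. Relocate one point outside the bundle anywhere in $K$. Then every maximum matching joins $x$ to a point within $A\kappa$ of $\ell$ and at least $\tau/2$ from $x$.*

(c) *Given a bundle $(P,Q)$ about $\ell$, add sets $G^+,G^-\subset K$ of equal size, lying within $\kappa$ of $\ell$. Suppose $h\ge\max_Ph+\tau$ on $G^+$ and $h\le\min_Qh-\tau$ on $G^-$. Then every maximum matching joins each new point to a point within $A\kappa$ of $\ell$, and has no edge inside $G^+$ or inside $G^-$.*

**Proof.** For each bundle put $u=h$ on $P$ and $u=-h$ on $Q$, and put $u=0$ elsewhere. The weights $w(pq)=|pq|-u(p)-u(q)$ preserve differences of length between matchings. Internal edges have weights in $[0,\kappa^2]$. For a circuit $F$, let

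$$v(F)=w(F\cap M')-w(F\cap M).$$

A circuit uses at most two points of $P$. We may therefore *move* the end $x\in P$ of one of its edges $xk$ to a point $a\in P$ which it does not use. This increases $v(F)$ by the gain of Lemma 4.1. The same applies to $Q$.

Let $\tilde F$ denote a circuit after any such moves. Switch $M$ along $\tilde F$, and rematch internally the remaining points of each bundle which it meets. If it meets $b(F)$ bundles, the result is a matching of length at least

$$L(M)+v(\tilde F)-3\kappa^2b(F). \tag{4.1}$$

(a) The edge of $M'$ at each chosen point lies in a circuit. Move its chosen end, gaining more than $20\kappa^2$. The moves affect different edges, so the gains add. Each bundle meets at most three circuits, so optimality of $M$ and (4.1) give $\sum v(\tilde F)\le9s\kappa^2$. Hence

$$L(M')-L(M)\le\sum v(F)+3s\kappa^2\le(9-20+3)s\kappa^2.$$

(b) We may assume $x\in P$. Measure lengths after the relocation, let $M'$ be maximum, and put $\Lambda=L(M')-L(M)\ge0$. An internal edge at $x$ satisfies the conclusion, because $h(q)\le h(a)+\kappa^2$ for $a\in P$, $q\in Q$. So if the conclusion fails, the edge at $x$ lies in a circuit, and moving its end gains more than $20\kappa^2$.

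At most one circuit contains the relocated point. For that circuit, (4.1) and optimality of $M'$ give $v(\tilde F)\le\Lambda+3\kappa^2b(F)$. The values of the others are unaffected by the relocation, so they satisfy $v(\tilde F)\le3\kappa^2b(F)$. Summing as in (a) gives $\Lambda\le\Lambda-8\kappa^2$, a contradiction.

(c) Extend $M$ by matching $G^+$ to $G^-$ arbitrarily, and extend $u$ by $h$ on $G^+$ and $-h$ on $G^-$. Let $M'$ be maximum, and apply Lemma 4.2 to the pair of sets $P\cup G^+$, $Q\cup G^-$. Internal weights are still nonnegative.

By symmetry it suffices to consider a non-internal edge $xk\in M'$ with $x\in G^+$. Let $F$ be its circuit. Undoing $F$ in $M'$, and matching the freed points internally, gives a matching of length at least $L(M')-v(F)$. Thus $v(F)\ge0$.

Move all ends of $F$ in $G^+\cup G^-$ to unused points of $P$ or $Q$ respectively, beginning with $x$. The resulting $\tilde F$ involves only $X$, so (4.1), applied in $X$, gives $v(\tilde F)\le3\kappa^2$. There are at most three moves after the first, each losing at most $2\kappa^2/\tau$. The first therefore gains at most $9\kappa^2/\tau$. By Lemma 4.1, $k$ lies within $A\kappa$ of $\ell$ and is too low to belong to $G^+$. ∎

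## 5. The lower bound

Let $d\ge2$, let $f$ lie between positive constants on the bounded open set $K$, and put $\eta=n^{-1/m}$. A random point lies within $\rho$ of a fixed line with probability at most $C\rho^m$.

The function $p\mapsto\mathrm E|px_1|$ is strictly convex. Let $p^\circ$ be its minimizer. Call a point *deep* if it is at least $\tau_0$ from both $p^\circ$ and the complement of $K$. Fix $\tau_0>0$ so that a random point is deep with probability at least $0.99$.

**Lemma 5.1.** *There is $\zeta>0$ such that, with probability $1-o(1)$, every edge of $T_0$ with an end at least $\tau_0/2$ from $p^\circ$ has length at least $\zeta$.*

**Proof.** By the uniform law of large numbers there is $\zeta>0$ such that, with probability $1-o(1)$,

$$\sum|px_i|\ge\sum|p^\circ x_i|+\zeta n$$

for all $p\in K$ at least $\tau_0/2$ from $p^\circ$. Let $pq\in T_0$. No two-edge exchange lengthens $T_0$, so every $ab\in T_0$ satisfies $|pa|+|pb|\le|ab|+2|pq|$. For edges meeting $pq$ this is just the triangle inequality. Summing,

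$$2\sum|px_i|\le L(T_0)+2n|pq|\le2\sum|p^\circ x_i|+2n|pq|.$$

Thus $|pq|\ge\zeta$. ∎

Choose $B\ge2$ so that, with $\kappa=B\eta$, the unit sphere can be divided into at most $n/100$ cells of diameter at most $\kappa/2$ for all large $n$. Call a bundle of width $\kappa$ *good* if it has a shielded point, its six points are deep, and at most $N$ sample points lie within $A\kappa$ of its line.

**Lemma 5.2.** *There are constants $\tau<\min(\tau_0/20,\zeta/4)$ and $N$ such that, for large $n$, $M_0$ has a family of disjoint good bundles of expected size at least $n/10$.*

**Proof.** Orient the edges of $M_0$ by increasing first coordinate. Group those whose directions lie in the same cell into triples, by a rule depending only on their labels. There are at least $0.16n$ triples.

For a triple, let $\ell$ be the line of its first edge, and let $P$ and $Q$ be its heads and tails. Its edges have defect at most $\kappa^2/8$. For two of them, $pq$ and $p'q'$, optimality gives

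$$D(p,q')+D(p',q)\le D(p,q)+D(p',q')\le\kappa^2/4.$$

With (2.1), this shows that the triple is a bundle of width $\kappa$. The expected number of triples containing a point which is not deep is at most $n/100$.

We next separate the heights. Fix $i$, and condition on the other points, on $M_0$ as a set of pairs of labels, and on the direction $\omega$ of $x_i$ from its partner $y$. This determines the triples and their height functions. The distance $t=|x_iy|$ has density proportional to $t^mf(y+t\omega)$ on the set of $t$ for which this matching is maximum. That set is closed upwards, since increasing $t$ by $s$ lengthens this matching by $s$ and any other by at most $s$.

If some admissible $t$ makes $x_i$ deep, the normalizing integral is therefore at least $c\tau_0^{m+1}$, and the conditional density is at most a constant $C(\tau_0)$. Also $h(x_i)$ changes at rate at least $1/2$ with $t$. Hence the probability that $x_i$ is deep and within $\tau$ in height of another point of its triple is at most $C(\tau_0)\tau$. Fix $\tau$ so small that this is at most $1/100$. The expected number of triples with six deep points but no shielded point is then at most $n/100$.

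Finally we count points near $\ell$, allowing for the dependence of $\ell$ on these points. For each $k$, replace $x_k$ by a fixed point of $K$ and choose a maximum matching by a fixed rule. For $i\ne k$, let $\ell_{ik}$ be the line of its edge at $x_i$. This line is independent of $x_k$.

Suppose $x_i$ is shielded in one of the original triples, and $x_k$ lies outside the triple and within $A\kappa$ of its line $\ell$. By Lemma 4.3(b), $\ell_{ik}$ contains two points of $K$ within $A\kappa$ of $\ell$ and at least $\tau/2$ apart. So $x_k$ is within $C\kappa$ of $\ell_{ik}$, an event of probability $O(1/n)$. The expected number of such pairs $(i,k)$ is thus $O(n)$.

For a large constant $N$, the expected number of triples with a shielded point and more than $N$ points within $A\kappa$ of their line is therefore at most $n/100$. The remaining triples are good. ∎

Put $J=N+4$, $\beta=\varepsilon\eta$ and $\kappa'=2\beta/\tau$, where the constant $\varepsilon$ is so small that

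$$N(A\kappa')^m<\eta^m. \tag{5.1}$$

We now take a sample of $n+2J$ points, and let $M_0$ and $T_0$ refer to it. Call a set $G$ of $2J$ sample points a *trap* if there are an oriented line $\ell'$, a partition $G=G^+\cup G^-$, and *outer points* $x\in G^+$, $y\in G^-$, such that:

(i) The edge $xy$ and two other edges of $M_0$ form a bundle of width $\kappa'$ about $\ell'$, with $P\subseteq G^+$ and $Q\subseteq G^-$. Both $x$ and $y$ are shielded.

(ii) The set $G$ lies within $\kappa'$ of $\ell'$, and no other sample point lies within $A\kappa'$ of $\ell'$.

(iii) For all $a\in G^+\setminus\{x\}$ and $b\in G^-\setminus\{y\}$,
$$|xy|+|ab|\ge|xb|+|ay|+\beta^2/4.$$

(iv) The sets $G^+,G^-$ have diameter at most $4\tau$, are at least $\tau$ apart, and are at least $\tau_0/2$ from $p^\circ$.

**Lemma 5.3.** *For large $n$, the number $Z$ of traps satisfies $\mathrm EZ\ge cn$.*

**Proof.** Condition on the first $n$ points, and take a good bundle $(P,Q)$ about $\ell$ in their maximum matching. By (5.1), comparing volumes in a hyperplane orthogonal to $\ell$, there is a parallel line $\ell'$ within $\eta$ of $\ell$ which is more than $A\kappa'$ from all $n$ points.

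Let $e$ be a unit vector orthogonal to $\ell$, and put $h^+=\max_Ph$, $h^-=\min_Qh$. Require the last $2J$ points to lie as follows.

| Points | Within $\beta/100$ of | Height in |
|---|---|---|
| $x$ | $\ell'+\beta e$ | $[h^++5\tau,\ h^++6\tau]$ |
| the other $J-1$ points of $G^+$ | $\ell'$ | $[h^++3\tau,\ h^++4\tau]$ |
| the other $J-1$ points of $G^-$ | $\ell'$ | $[h^--4\tau,\ h^--3\tau]$ |
| $y$ | $\ell'-\beta e$ | $[h^--6\tau,\ h^--5\tau]$ |

These regions lie within $7\tau$ of deep points. They are therefore in $K$, and each has probability at least $c/n$. Properties (ii) and (iv) hold, and all defects from $G^+$ to $G^-$ are at most $\kappa'^2$.

For (iii), put $l=h(x)-h(y)$, so that $10\tau\le l\le1$. The height differences along $xb$ and $ay$ are at least $0.7l$. By (2.1), for large $n$,

$$D(x,y)\ge1.9\beta^2/l,\qquad D(x,b),\,D(a,y)\le0.75\beta^2/l.$$

Since $D(a,b)\ge0$, property (iii) follows.

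For (i), Lemma 4.3(c) shows that $M_0$ joins each new point either to the opposite half of $G$ or to one of at most $N$ old points. Thus at least four edges join $G^+$ to $G^-$, and two of them avoid $x$ and $y$. Let $ab$ be one of these two, with $a\in G^+$.

If $x$ were matched to an old point $k$, Lemma 4.1 for $\ell'$ and $\kappa'$ would give

$$|ak|+|xb|-|xk|-|ab|\ge D(a,k)-D(x,k)-\kappa'^2>0,$$

contrary to optimality. So $x$ is matched into $G^-$, and likewise $y$ into $G^+$. Now (iii) forces $xy\in M_0$, which proves (i).

One placement of the new points serves at most $N$ of the disjoint good bundles. Indeed, by (∗), all the bundles it serves lie within $A\kappa$ of the line of any one of them. By Lemma 5.2, the last $2J$ points therefore form a trap with probability at least $cn^{1-2J}$. Multiplying by $\binom{n+2J}{2J}$ proves the lemma. ∎

Fix a choice of $\ell'$, $G^\pm$ and the bundle for each trap. Different traps have disjoint bundles. For if two bundles share a point, they share an edge of $M_0$ of length at least $\tau$, and then (∗) and (ii) show that the traps are equal. In particular $Z\le n+2J$.

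Assume the event of Lemma 5.1, and split $T_0$ into two edge-disjoint matchings. One of them, $M'$, omits the edge $xy$ of at least $Z/2$ traps. The outer points of a trap are joined by $M'$ to outer points of at most two other traps. So we can keep at least $Z/6$ of these traps with no such edge between any two.

By (iv) and Lemma 5.1, $M'$ has no edge inside any $G^+$ or $G^-$. Each kept trap is therefore of one of two kinds:

* one of $x,y$ is joined to a point outside $G$, or
* $M'$ contains $xb$ and $ay$, with $a,b$ as in (iii).

If at least $Z/12$ are of the first kind, then (i), (ii) and Lemma 4.3(a) give $L(M_0)-L(M')\ge Z\kappa'^2/12$. Otherwise at least $Z/12$ are of the second kind. Their exchanges (iii) involve disjoint edges of $M'$ and can all be made together, so $L(M_0)-L(M')\ge Z\beta^2/48$.

The other half of $T_0$ has length at most $L(M_0)$. In both cases, therefore, $\Delta_{n+2J}\ge Z\beta^2/48$. Failure of the event of Lemma 5.1 contributes only $o(n)$ to $\mathrm EZ$. Since $n\beta^2=\varepsilon^2n^{1-2/m}$, Lemma 5.3 gives

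**Theorem 5.4.** *Let $d\ge2$, and let the points be independent, with a density lying between two positive constants on a bounded open set and vanishing elsewhere. Then $\mathrm E\,\Delta_n\ge c\,n^{(d-3)/(d-1)}$ for all large even $n$.*

Together with Theorems 2.1 and 3.4, this proves (1.2).

## 6. Conclusions and comments

The exponent in (1.2) reflects the dimension $d-1$ of the sphere of directions. Neighbouring edges of a maximum matching typically differ in direction by about $n^{-1/(d-1)}$, and patching them costs at most a constant times the square of this angle. Theorem 5.4 shows that, under the assumptions of (1.2), no tour reduces the total expected loss by more than a constant factor, however little it resembles the matching.

In the square, one maximum matching computation followed by a sort gives, with high probability, a tour within an additive $O(1/n)$ of the optimum. Its relative error is then $O(n^{-2})$.

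Since $Z\le n+2J$, our lower bound on $\Delta_n$ also holds with probability bounded away from zero. We have not shown that it holds with probability tending to one, or that $n^{-(d-3)/(d-1)}\mathrm E\,\Delta_n$ converges. We also do not know whether Theorem 3.4 needs central symmetry, which enters its proof only through Lemma 3.2.
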